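# A short proof of convergence and the ergodic rate for a parallel descent-like prediction-correction method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two main results of Sun and Liu on the parallel descent-like prediction-correction method (PDPCM) for finite-dimensional variational inequalities with three blocks. The mappings are continuous and monotone, the multiplier form of the problem is solvable, the relaxation factor lies in $(0,2)$, and the correction uses any symmetric positive definite matrix. Under a condition on the proximal parameters that is weaker than the original one, the iterates converge to a solution and the averaged predictors have a worst-case $O(1/t)$ rate. Both results follow from one inequality, obtained by expanding one square. The constants are at least as good as the original ones, once two misprints in the original statements are corrected.

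**Keywords:** variational inequality problems, prediction-correction method, global convergence, convergence rate.

## 1. Introduction

Let $X\subseteq R^{n_1}$, $Y\subseteq R^{n_2}$, $Z\subseteq R^{n_3}$ be nonempty closed convex sets, and let $f,g,h$ map them into $R^{n_1},R^{n_2},R^{n_3}$, respectively. Given $b\in R^m$ and matrices $A,B,C$ of matching sizes, put
$$S=\{(x,y,z)\in X\times Y\times Z\mid Ax+By+Cz=b\}.$$
The structured variational inequality with three blocks asks for $(x^*,y^*,z^*)\in S$ such that
$$(x-x^*)^Tf(x^*)+(y-y^*)^Tg(y^*)+(z-z^*)^Th(z^*)\ge0,\quad\forall (x,y,z)\in S. \tag{1}$$
We work with its multiplier form VI$(W,Q)$: find $w^*\in W:=X\times Y\times Z\times R^m$ such that
$$(w-w^*)^TQ(w^*)\ge0,\quad\forall w\in W, \tag{2}$$
where
$$w=\begin{pmatrix}x\\y\\z\\\lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\h(z)-C^T\lambda\\Ax+By+Cz-b\end{pmatrix}.$$

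Alternating direction methods [5] treat the blocks one after another. He [8] treated them simultaneously and added a correction step, and Ma, Ni and Yu [13] gave a parallel method whose subproblems need only resolvents. The PDPCM of Sun and Liu [18] is a three-block method of the latter kind, with a penalty parameter $\beta>0$ and proximal parameters $r_1,r_2,r_3>0$. For solvable problems with continuous monotone mappings, they established global convergence [18, Theorem 3] and an ergodic $O(1/t)$ rate [18, Theorem 4] under the condition
$$r_1\ge\sqrt3\beta\|A^TA\|,\qquad r_2\ge\sqrt3\beta\|B^TB\|,\qquad r_3\ge\sqrt3\beta\|C^TC\|. \tag{3}$$

Two routes to such results are known. The first is that of [18] and of the framework of He and Yuan [10, 11]. It rewrites the correction step by a four-point identity and then estimates the remainder by a second expansion. In [18] this is supplemented by three Young inequalities with a tuned weight and by a contradiction argument excluding a second cluster point.

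The second route regards the correction as a relaxed projection onto a separating half-space, as in [7, 16, 17]. The closest result is that of Latafat and Patrinos [12, Theorem 3.1]; see also [1, Theorem 4.2], [6, Theorem 2] and [14, Theorem 3.5]. It yields convergence of the PDPCM once one checks that the matrix $P$ below has a positive definite symmetric part and that $Q$ plus the normal cone of $W$ is maximal monotone. Its proof quotes the closedness of maximal monotone graphs and a convergence theorem for Fejér monotone sequences. None of these four theorems includes the ergodic estimate.

In this paper we prove both results of [18] from a single inequality (Lemma 2). We expand one square, apply monotonicity once, and leave the comparison point $w\in W$ free. Choosing $w$ to be a solution gives convergence, and summing over the iterations gives the rate. Neither the four-point identity nor maximal monotone operator theory is needed. Beyond the definition of the method, the only tools are the Cauchy–Schwarz inequality and the Bolzano–Weierstrass theorem.

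The saving is in steps and tools; we claim no new convergence mechanism. The square is expanded in the same way in [12], so for convergence alone our gain over that paper is modest. Averaging an inequality with a free comparison point is familiar from [3, 10, 15], and was applied to projection and contraction methods in [2].

Section 2 lists the assumptions. Section 3 recalls the PDPCM and proves its convergence. Section 4 derives the rate and compares our statements with those printed in [18], and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|w\|_H=\sqrt{w^THw}$ for a symmetric positive definite matrix $H$.

**Assumption**

(A1) The solution set $W^*$ of VI$(W,Q)$ is nonempty.

(A2) The mappings $f,g,h$ are continuous and monotone.

No rank condition is imposed on $A,B,C$. The terms of $Q$ involving these matrices form a skew-symmetric linear map. Hence, under (A2), $Q$ is continuous and
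$$(w-w')^T\big(Q(w)-Q(w')\big)\ge0,\quad\forall w,w'\in W.$$

As in [18], given a nonempty compact set $D\subseteq W$, we call $\tilde w\in W$ an $\varepsilon$-approximate solution on $D$ if $(\tilde w-w)^TQ(w)\le\varepsilon$ for all $w\in D$.

## 3. Algorithm and global convergence

Define
$$P=\begin{pmatrix}r_1I&0&0&A^T\\0&r_2I&0&B^T\\0&0&r_3I&C^T\\0&0&0&I/\beta\end{pmatrix},\qquad
\rho=\sqrt{\beta\Big(\frac{\|A\|^2}{r_1}+\frac{\|B\|^2}{r_2}+\frac{\|C\|^2}{r_3}\Big)}.$$
Condition (3) gives $\rho^2\le\sqrt3$. We require only
$$\rho<2. \tag{4}$$

**The parallel descent-like prediction-correction method [18]**

**Step 0.** (Initialization step) Take $\beta,r_1,r_2,r_3>0$ satisfying (4), $\gamma\in(0,2)$, a symmetric positive definite matrix $H$, and $w^0\in W$. Set $k:=0$.

**Step 1.** (Prediction step) Compute $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde z^k,\tilde\lambda^k)\in W$ from
$$(x-\tilde x^k)^T\{f(\tilde x^k)-A^T\lambda^k+r_1(\tilde x^k-x^k)\}\ge0,\quad\forall x\in X, \tag{5}$$
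$$(y-\tilde y^k)^T\{g(\tilde y^k)-B^T\lambda^k+r_2(\tilde y^k-y^k)\}\ge0,\quad\forall y\in Y, \tag{6}$$
$$(z-\tilde z^k)^T\{h(\tilde z^k)-C^T\lambda^k+r_3(\tilde z^k-z^k)\}\ge0,\quad\forall z\in Z, \tag{7}$$
$$\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+B\tilde y^k+C\tilde z^k-b). \tag{8}$$

**Step 2.** (Correction step) With $d^k=w^k-\tilde w^k$, put
$$w^{k+1}=w^k-\alpha_kH^{-1}Pd^k,\qquad \alpha_k=\gamma\alpha_k^*,\qquad \alpha_k^*=\frac{(d^k)^TPd^k}{\|H^{-1}Pd^k\|_H^2}. \tag{9}$$
Set $k:=k+1$ and return to Step 1.

The analysis uses the positive constants
$$c=\Big(1-\frac\rho2\Big)\min\{r_1,r_2,r_3,1/\beta\},\qquad \tau=\frac{c}{\|P^TH^{-1}P\|}.$$

**Remark 1.** The method is well defined. A variational inequality with a continuous strongly monotone mapping on a nonempty closed convex set has exactly one solution [4, Theorem 2.3.3], and this applies to (5)–(7). Since $P$ is invertible, the denominator in (9) vanishes only if $d^k=0$. In that case we put $\alpha_k^*=\tau$, and the sequence stays constant. We omit the stopping test of [18], which only truncates the sequence.

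**Remark 2.** The first three blocks of $Q(\tilde w^k)-Pd^k$ are the expressions in braces in (5)–(7), and the last block is zero by (8). Adding (5)–(7) therefore gives
$$(w-\tilde w^k)^T\big(Q(\tilde w^k)-Pd^k\big)\ge0,\quad\forall w\in W. \tag{10}$$

The first lemma bounds the step size from below.

**Lemma 1.** Under (4), $d^TPd\ge c\|d\|^2$ for every vector $d$, and $\alpha_k^*\ge\tau$ for every $k$.

**Proof.** For $d=(x,y,z,\lambda)$, put $p=(r_1\|x\|^2+r_2\|y\|^2+r_3\|z\|^2)^{1/2}$ and $q=\|\lambda\|/\sqrt\beta$. The Cauchy–Schwarz inequality gives $\sqrt\beta\,\|Ax+By+Cz\|\le\rho p$. Hence
$$d^TPd=p^2+q^2+\lambda^T(Ax+By+Cz)\ge p^2+q^2-\rho pq\ge\Big(1-\frac\rho2\Big)(p^2+q^2)\ge c\|d\|^2.$$
The second claim follows because $\|H^{-1}Pd\|_H^2\le\|P^TH^{-1}P\|\,\|d\|^2$. ∎

The next inequality yields both theorems.

**Lemma 2.** Under (A2), the PDPCM satisfies, for all $k\ge0$ and $w\in W$,
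$$\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2\ge2\alpha_k(\tilde w^k-w)^TQ(w)+\gamma(2-\gamma)\tau c\|d^k\|^2. \tag{11}$$

**Proof.** By (9), $\alpha_k\|H^{-1}Pd^k\|_H^2=\gamma(d^k)^TPd^k$. Expanding $\|w^{k+1}-w\|_H^2$ and using $w^k=\tilde w^k+d^k$, we find
$$\begin{aligned}\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2&=2\alpha_k(w^k-w)^TPd^k-\gamma\alpha_k(d^k)^TPd^k\\&=2\alpha_k(\tilde w^k-w)^TPd^k+(2-\gamma)\alpha_k(d^k)^TPd^k.\end{aligned}$$
By Lemma 1, $\alpha_k>0$ and the last term is at least $\gamma(2-\gamma)\tau c\|d^k\|^2$. By (10) and monotonicity,
$$(\tilde w^k-w)^TPd^k\ge(\tilde w^k-w)^TQ(\tilde w^k)\ge(\tilde w^k-w)^TQ(w).$$
This proves (11). ∎

**Theorem 1.** Assume (A1) and (A2), and let $\{w^k\}$ be generated by the PDPCM with parameters as in Step 0. Then
$$\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\gamma(2-\gamma)\tau c\|w^k-\tilde w^k\|^2,\quad\forall w^*\in W^*, \tag{12}$$
and $\{w^k\}$ and $\{\tilde w^k\}$ converge to the same solution of VI$(W,Q)$.

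**Proof.** Take $w=w^*$ in (11). The first term on the right is nonnegative by (2), which gives (12). Thus $\|w^k-w^*\|_H$ is nonincreasing and has a limit, so $\{w^k\}$ is bounded and, by (12), $d^k\to0$.

Choose a subsequence $w^{k_j}\to w^\infty$. Then $\tilde w^{k_j}\to w^\infty$, so $w^\infty$ lies in the closed set $W$, and passing to the limit in (10) shows that $w^\infty\in W^*$. By (12), $\|w^k-w^\infty\|_H$ is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence. Finally, $\tilde w^k=w^k-d^k\to w^\infty$. ∎

## 4. Convergence rate of the PDPCM

**Theorem 2.** Assume (A2), and run the PDPCM with parameters as in Step 0. For an integer $t\ge0$, put
$$Y_t=\sum_{k=0}^t\alpha_k^*,\qquad \tilde w_t=\frac1{Y_t}\sum_{k=0}^t\alpha_k^*\tilde w^k.$$
Then $\tilde w_t\in W$ and
$$(\tilde w_t-w)^TQ(w)\le\frac{\|w-w^0\|_H^2}{2\gamma Y_t}\le\frac{\|w-w^0\|_H^2}{2\gamma\tau(t+1)},\quad\forall w\in W. \tag{13}$$

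**Proof.** The point $\tilde w_t$ is a convex combination of points of $W$. Drop the last term of (11) and sum over $k=0,\dots,t$ to get
$$2\gamma Y_t(\tilde w_t-w)^TQ(w)\le\|w^0-w\|_H^2-\|w^{t+1}-w\|_H^2\le\|w^0-w\|_H^2.$$
Divide by $2\gamma Y_t$ and use $Y_t\ge\tau(t+1)$, which follows from Lemma 1. ∎

For a nonempty compact set $D\subseteq W$, let $\delta=\max_{w\in D}\|w-w^0\|_H$. By (13), $\tilde w_t$ is an $\varepsilon$-approximate solution on $D$ whenever
$$t\ge\left\lceil\frac{\delta^2}{2\gamma\tau\varepsilon}\right\rceil.$$
If (A1) also holds, then $\{\tilde w_t\}$ is bounded by Theorem 1. One set $D$ then contains all the balls $\{w\in W\mid\|w-\tilde w_t\|\le1\}$ considered in [18], so the $O(1/t)$ rate holds on these balls too.

The remaining remarks are not used in the proofs.

**Remark 3.** Nothing is lost in the constants. Those of [18] are obtained from $c$ and $\tau$ by replacing $\rho$ with $\sqrt3\mu$, where
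$$\mu^2=\sqrt3\beta\max\{\|A\|^2/r_1,\ \|B\|^2/r_2,\ \|C\|^2/r_3\}.$$
Since $\rho^2\le\sqrt3\mu^2\le3\mu^2$, our $c$ and $\tau$ are at least as large.

**Remark 4.** Two statements in [18] contain misprints. Theorem 2 there states the contraction in the norm of $M=\mathrm{diag}(r_1I,r_2I,r_3I,I/\beta)$, while its proof uses the $H$-norm. Theorem 4 there defines $Y_t$ as $\sum\alpha_k$, while its proof and the iteration count use $\sum\alpha_k^*$. The averaged point is the same for both choices.

We have proved the versions that those proofs use. For $\gamma\le1$, (13) also implies the printed rate bound, but in general both printed versions are false. Take
$$X=Y=Z=R,\quad A=B=C=1,\quad b=0,\quad f=g=h=0,\quad \beta=1,\quad H=I,\quad \gamma=3/2,$$
with $(r_1,r_2,r_3)=(2,5,5)$ and $w^0=(1,0,0,0)$. Then (3) holds, $0\in W^*$, and
$$\tilde w^0=(1,0,0,-1),\qquad \alpha_0=\tfrac38,\qquad w^1=\tfrac18(5,-3,-3,-3).$$
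Hence $\|w^1\|_M^2=149/64>2=\|w^0\|_M^2$, contrary to the printed contraction.

The printed rate is stated for $t\ge1$, so we take one more step. For this purpose change the parameters to $r_1=r_2=r_3=2$ and $\gamma=2-\eta$, and let $\eta\downarrow0$; all quantities below depend continuously on $\gamma$. At $\gamma=2$,
$$\alpha_0=\tfrac12,\qquad w^1=\tfrac12(1,-1,-1,-1),\qquad \tilde w^1=\tfrac14(1,-3,-3,3),$$
$$d^1=\tfrac14(1,1,1,-5),\qquad Pd^1=-\tfrac14(3,3,3,5),\qquad \alpha_1=\tfrac8{13}.$$
In this example $Q$ is linear and skew-symmetric and $Pd^k=Q(\tilde w^k)$. The identity in the proof of Lemma 2 therefore gives, at $\gamma=2$ and $w=w^2$,
$$(\tilde w_1-w)^TQ(w)=\frac{\|w-w^0\|^2}{2(\alpha_0+\alpha_1)}.$$
This is positive, since $w^2=\frac1{26}(25,-1,-1,7)\ne w^0$, and it is twice the printed bound. The printed bound thus fails for all sufficiently small $\eta>0$.

**Remark 5.** Enlarged parameter ranges of the type (4) are known for corrected primal-dual methods [9, 12]. The inequality in (4) cannot be relaxed to $\rho\le2$. For the problem of Remark 4, take $r_1=r_2=r_3=3/4$, so that $\rho=2$, and $w^0=(2,2,2,-3)$. Then $\tilde w^0=-w^0$ and $(d^0)^TPd^0=0$. The iterates stay at $w^0$, which is not a solution.

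## 5. Conclusions

For continuous monotone mappings and parameters with $\rho<2$ and $\gamma\in(0,2)$, the analysis of the PDPCM reduces to inequality (11). When a solution exists, evaluating (11) at solutions proves convergence of the iterates. Summing it proves the ergodic $O(1/t)$ rate. This recovers the main theorems of Sun and Liu, with the misprints of Remark 4 corrected, on a larger parameter range and with constants at least as good.

## 6. References

Theorem numbers for [1], [6], [12] and [14] refer to the arXiv versions.

[1] Bùi M.N., Combettes P.L., *Warped proximal iterations for monotone inclusions*, Journal of Mathematical Analysis and Applications, 491 (2020), 124315; arXiv:1908.07077.

[2] Cai X.J., Gu G.Y., He B.S., *On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators*, Computational Optimization and Applications, 57 (2014), pp. 339-363.

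[3] Chambolle A., Pock T., *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision, 40 (2011), pp. 120-145.

[4] Facchinei F., Pang J.S., Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[5] Gabay D., Mercier B., *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Computers and Mathematics with Applications, 2 (1976), pp. 17-40.

[6] Giselsson P., *Nonlinear forward-backward splitting with projection correction*, SIAM Journal on Optimization, 31 (2021), pp. 2199-2226; arXiv:1908.07449.

[7] He B.S., *A class of projection and contraction methods for monotone variational inequalities*, Applied Mathematics and Optimization, 35 (1997), pp. 69-76.

[8] He B.S., *Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities*, Computational Optimization and Applications, 42 (2009), pp. 195-212.

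[9] He B.S., Yuan X.M., *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM Journal on Imaging Sciences, 5 (2012), pp. 119-149.

[10] He B.S., Yuan X.M., *On the O(1/n) convergence rate of the Douglas-Rachford alternating direction method*, SIAM Journal on Numerical Analysis, 50 (2012), pp. 700-709.

[11] He B.S., Yuan X.M., *On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization*, arXiv:2204.11522 (2022).

[12] Latafat P., Patrinos P., *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, Computational Optimization and Applications, 68 (2017), pp. 57-93; arXiv:1602.08729.

[13] Ma F., Ni M.F., Yu Z.K., *A new implementable prediction-correction method for monotone variational inequalities with separable structure*, Abstract and Applied Analysis, (2013), Article ID 941861.

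[14] Marcavillaca R.T., Roldán F., *Inexact warped resolvent iterations*, arXiv:2606.15426 (2026).

[15] Nemirovski A., *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM Journal on Optimization, 15 (2004), pp. 229-251.

[16] Solodov M.V., Svaiter B.F., *A hybrid projection-proximal point algorithm*, Journal of Convex Analysis, 6 (1999), pp. 59-70.

[17] Solodov M.V., Tseng P., *Modified projection-type methods for monotone variational inequalities*, SIAM Journal on Control and Optimization, 34 (1996), pp. 1814-1830.

[18] Sun M., Liu J., *A parallel descent-like prediction-correction method for structured variational inequalities with three blocks*, Journal of Information and Computing Science, 10(2) (2015), pp. 90-97.
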